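# A Short Proof of the Slater Condition and Exact Penalization for Multivariate Second Order Stochastic Dominance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we consider stochastic programs with multivariate second order dominance constraints and finitely many scenarios, each of positive probability. Meskarian, Fliege and Xu gave an equivalent reformulation of these constraints. They proved that it satisfies the Slater condition if, under every scalarization, one fixed decision dominates the benchmark in first order and has a strictly better worst outcome. We give a short, self-contained proof of their theorem, based on a closed form for the reformulated constraints. The proof also yields an explicit Slater constant. For convex problems we then recover their exact penalty theorem by a classical interpolation argument. An example shows that the constants cannot be improved in general.

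**AMS Classification:** 90C15 and 90C25

**Keywords:** Multivariate stochastic dominance, Slater constraint qualification, exact penalty, finite distribution

## 1 Introduction

A stochastic dominance constraint requires the random outcome of a decision to be at least as good as a benchmark. Optimization under such constraints goes back to Dentcheva and Ruszczyński [3]. They showed that, for a finitely distributed benchmark, second order dominance need only be tested at the values of the benchmark. They later treated vector outcomes by comparing all nonnegative weighted sums of the components [4].

The usual form of these constraints has no Slater point, because the expected shortfall of the benchmark vanishes at its lowest value. Klein Haneveld and van der Vlerk [5] wrote expected shortfall as a maximum over sets of scenarios, and Rudolf and Ruszczyński [9] used such representations for dominance constraints. Sun et al. [10] found that, for scalar outcomes, leaving the empty set out of this maximum can restore the Slater constraint qualification (SCQ). Meskarian, Fliege and Xu extended this to vector outcomes in their main theorem [7, Theorem 2.1], and deduced an exact penalty theorem [7, Theorem 2.2].

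The proof in [7], which is modelled on [10], is the closest earlier work and the simplest proof we know of. It quotes the finite reduction from [3]. To obtain the SCQ, it sorts the scalarized benchmark values, treats the lowest value and ties separately, and splits an integral at an auxiliary point. Exact penalization is then drawn from Robinson's error bound [8] and Clarke's penalty theorem [2], through a lemma of [10].

This paper makes the following contributions.

- We evaluate the maximum over nonempty sets in closed form, as the original constraint function minus a nonnegative correction. Under the hypotheses of [7, Theorem 2.1(iii)], each of the two terms has a one-line bound, and the sum of the bounds does not depend on the benchmark level. This gives the SCQ, with an explicit constant, without sorting or separating levels. We also prove the finite reduction, so no outside result is used.

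- For convex problems satisfying the SCQ, we obtain the exact penalty theorem from one convex combination. This step is a classical argument going back to Zangwill [11] (see also Bertsekas [1]), and we claim no novelty for it. It replaces the theorems of Robinson and Clarke. It also needs only a finite optimal value, in place of boundedness, differentiability and Lipschitz continuity.

Section 2 contains the statements and proofs, Section 3 gives the example, and Section 4 concludes.

## 2 Problem formulation

We write $a_+=\max\{a,0\}$ and $S=\{\nu\in\mathbb R^m_+:\nu_1+\dots+\nu_m=1\}$. The distribution function of a real random variable $U$ is denoted by $F_U$. The relation $U\succeq_{(1)}V$ means that $F_U\le F_V$ on $\mathbb R$, and $U\succeq_{(2)}V$ means that

$$\int_{-\infty}^t\bigl(F_U(\alpha)-F_V(\alpha)\bigr)\,d\alpha\le0\quad\text{for all }t\in\mathbb R.$$

Throughout, $\xi$ has finite support $\Xi=\{\xi^1,\dots,\xi^N\}$, with probabilities $p_i>0$, and $p_*:=\min_ip_i$. Let $X\subset\mathbb R^n$ be nonempty. We are given a cost $f(x,\xi)\in\mathbb R$, an outcome $G(x,\xi)\in\mathbb R^m$ and a benchmark $Y(\xi)\in\mathbb R^m$. The problem is to minimize $\theta(x):=\sum_ip_if(x,\xi^i)$ over $x\in X$ subject to

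$$\nu^TG(x,\xi)\succeq_{(2)}\nu^TY(\xi)\quad\text{for all }\nu\in S.\tag{2.1}$$

As in [7], put

$$\eta_j:=Y(\xi^j),\qquad C(\nu):=\min_j\nu^T\eta_j,\qquad \gamma_j(\nu):=\sum_{i=1}^Np_i(\nu^T\eta_j-\nu^T\eta_i)_+ .$$

The original and the reformulated constraint functions are

$$h_j(x,\nu):=\sum_{i=1}^Np_i\bigl(\nu^T\eta_j-\nu^TG(x,\xi^i)\bigr)_+-\gamma_j(\nu),$$

$$\psi_j(x,\nu):=\max_{\emptyset\ne\mathcal J\subset\{1,\dots,N\}}\ \sum_{i\in\mathcal J}p_i\bigl(\nu^T\eta_j-\nu^TG(x,\xi^i)\bigr)-\gamma_j(\nu).$$

They define the problems numbered (2.10) and (2.13) in [7]:

$$\min_{x\in X}\ \theta(x)\quad\text{s.t.}\quad h_j(x,\nu)\le0,\quad\forall\nu\in S,\ j=1,\dots,N,\tag{2.2}$$

$$\min_{x\in X}\ \theta(x)\quad\text{s.t.}\quad \psi_j(x,\nu)\le0,\quad\forall\nu\in S,\ j=1,\dots,N.\tag{2.3}$$

Both families of functions are continuous in $\nu$, so their maxima over $S$ are attained. Let

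$$\bar\psi_j(x):=\max_{\nu\in S}\psi_j(x,\nu),\qquad\Psi(x):=\max_j\bar\psi_j(x).$$

Problem (2.3) satisfies the SCQ if $\Psi(\bar x)\le-\delta$ for some $\bar x\in X$ and $\delta>0$.

### 2.1 Slater condition and exact penalization with $L_\infty$-norm

For fixed $x$ and $\nu$, we write $U=\nu^TG(x,\xi)$ and $V=\nu^TY(\xi)$, and denote their values in scenario $i$ by $u_i$ and $v_i$. Define

$$H(t):=\sum_{i=1}^Np_i(t-u_i)_+-\sum_{i=1}^Np_i(t-v_i)_+=\int_{-\infty}^t\bigl(F_U(\alpha)-F_V(\alpha)\bigr)\,d\alpha.\tag{2.4}$$

This standard identity, also used in [7], follows from $(t-u)_+=\int_{-\infty}^t\mathbf 1_{\{u\le\alpha\}}\,d\alpha$. Thus $U\succeq_{(2)}V$ means $H\le0$, and $h_j(x,\nu)=H(v_j)$.

The following lemma sharpens [7, Lemma 2.1] by recording exactly what is gained by leaving out the empty set.

**Lemma 2.1** *For all $x\in X$, $\nu\in S$ and $j=1,\dots,N$,*

$$\psi_j(x,\nu)=H(v_j)-\min_ip_i(u_i-v_j)_+\tag{2.5}$$

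*and*

$$\psi_j(x,\nu)_+=h_j(x,\nu)_+.\tag{2.6}$$

**Proof.** If $u_i\le v_j$ for some $i$, a best choice of $\mathcal J$ is $\{i:u_i\le v_j\}$. Then $\psi_j=h_j$, and the minimum in (2.5) is zero. Otherwise every term $p_i(v_j-u_i)$ is negative, and a best choice is a singleton. Then $\psi_j=-\gamma_j-\min_ip_i(u_i-v_j)$ and $h_j=-\gamma_j\le0$. Both formulas hold in either case. ∎

The next result is [7, Theorem 2.1], with the constant (2.7) added. It requires no convexity or continuity in $x$.

**Theorem 2.1** *Let $\xi$ have finite support, with all $p_i>0$. Then*

*(i) a point $x\in X$ satisfies (2.1) if and only if $\bar\psi_j(x)\le0$ for $j=1,\dots,N$;*

*(ii) problems (2.2) and (2.3) have the same feasible set, and hence are equivalent;*

*(iii) if some $\bar x\in X$ satisfies $\nu^TG(\bar x,\xi)\succeq_{(1)}\nu^TY(\xi)$ and $\min_i\nu^TG(\bar x,\xi^i)>C(\nu)$ for every $\nu\in S$, then (2.3) satisfies the SCQ. More precisely,*

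$$\Psi(\bar x)\le-p_*\Delta,\qquad\text{where}\quad\Delta:=\min_{\nu\in S}\Bigl[\min_i\nu^TG(\bar x,\xi^i)-C(\nu)\Bigr]>0.\tag{2.7}$$

**Proof.** Part (i). Fix $\nu$. By (2.6), it suffices to show that if $H$ is positive somewhere, then it is positive at some $v_j$. By (2.4), $H$ is continuous and piecewise linear, zero far to the left and constant far to the right. If it is positive somewhere, it therefore has a leftmost maximizer $t$. Its slope $F_U-F_V$ is positive just before $t$ and nonpositive just after $t$. Since $F_U$ is nondecreasing, $F_V$ must jump at $t$. Hence $t=v_j$ for some $j$.

Part (ii). This is immediate from (2.6).

Part (iii). Take $x=\bar x$ and fix $\nu$ and $j$. Put

$$a=\min_iu_i,\qquad c=\min_iv_i=C(\nu),\qquad s=\min\{v_j,a\},$$

so that $c\le s\le a$. First order dominance makes $H$ nonincreasing, and no $u_i$ lies below $s$. Hence

$$H(v_j)\le H(s)=-\sum_{i=1}^Np_i(s-v_i)_+\le-p_*(s-c),$$

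where the last step keeps one term with $v_i=c$. Also,

$$\min_ip_i(u_i-v_j)_+\ge p_*(a-v_j)_+=p_*(a-s).$$

Substituting both bounds in (2.5), we obtain

$$\psi_j(\bar x,\nu)\le-p_*(s-c)-p_*(a-s)=-p_*(a-c).$$

Finally, $a-c$ is a positive continuous function of $\nu$ on the compact set $S$, so its minimum $\Delta$ is positive. ∎

**Remark 1** *We comment on the proof and on the hypotheses.*

*(i) The reduction to the points $v_j$ proved in Part (i) is [3, Proposition 3.2]. Testing dominance at critical points is also used, for higher orders, by Lakshmanan et al. [6].*

*(ii) The condition $a>c$ holds at every Slater point. Indeed, if $v_j=c$, then $\gamma_j(\nu)=0$, and $\psi_j<0$ applied to singletons gives $u_i>c$ for all $i$.*

*(iii) If $a>c=v_j$, then (2.5) reads $\psi_j=-\min_ip_i(u_i-c)$. Hence, under the hypotheses of Theorem 2.1(iii), $\Psi(\bar x)=-p_*\Delta$ whenever the scenarios are equally likely.*

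We turn to the two penalized problems, numbered (2.22) and (2.23) in [7]. In both, the constraint $x\in X$ is kept:

$$\min_{x\in X}\ \theta(x)+\rho\max_j\Bigl(\max_{\nu\in S}\psi_j(x,\nu)\Bigr)_+,\tag{2.8}$$

$$\min_{x\in X}\ \theta(x)+\rho\max_j\Bigl(\max_{\nu\in S}h_j(x,\nu)\Bigr)_+.\tag{2.9}$$

Let $\mathcal Q=\{x\in X:\Psi(x)\le0\}$ be the common feasible set of (2.2) and (2.3), and let $\theta^*=\inf_{\mathcal Q}\theta$. We now use the standing convexity assumption of [7].

**Assumption 2.1** *The set $X$ is convex. For each $i$, the function $f(\cdot,\xi^i)$ is convex and every component of $G(\cdot,\xi^i)$ is concave.*

**Theorem 2.2** *Let Assumption 2.1 hold, and suppose that $\Psi(\bar x)\le-\delta$ for some $\bar x\in X$ and $\delta>0$. Then*

*(i) problems (2.8) and (2.9) have the same objective function;*

*(ii) if $\theta^*>-\infty$ and*

$$\rho>\rho_0:=\frac{\theta(\bar x)-\theta^*}{\delta},\tag{2.10}$$

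*then (2.2), (2.3), (2.8) and (2.9) have the same optimal value and the same, possibly empty, set of optimal solutions;*

*(iii) if $\mathcal Q$ has diameter at most $\bar D\in(0,\infty)$ and each $f(\cdot,\xi^i)$ is Lipschitz on $X$ with modulus $\kappa(\xi^i)$, then the conclusion of (ii) holds whenever*

$$\rho>\sum_{i=1}^Np_i\kappa(\xi^i)\,\delta^{-1}\bar D.\tag{2.11}$$

**Proof.** Part (i). Taking positive parts commutes with taking maxima. By (2.6), both objectives therefore equal $\theta+\rho\Psi_+$.

Part (ii). Since $\nu\ge0$ on $S$, the function $\Psi$ is a maximum of convex functions, and so is convex. Let $x\in X\setminus\mathcal Q$, and put

$$r=\Psi(x)>0,\qquad z=\frac{\delta x+r\bar x}{\delta+r}\in X.$$

Then $(\delta+r)\Psi(z)\le\delta r-r\delta=0$, so $z\in\mathcal Q$. Convexity of $\theta$ gives

$$(\delta+r)\theta^*\le(\delta+r)\theta(z)\le\delta\theta(x)+r\theta(\bar x).$$

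This rearranges to $\theta(x)+\rho_0r\ge\theta^*$. Hence the penalized objective is strictly larger than $\theta^*$ on $X\setminus\mathcal Q$. On $\mathcal Q$ it equals $\theta$. Its infimum is thus $\theta^*$, attained exactly at the minimizers of $\theta$ on $\mathcal Q$.

Part (iii). For every $x\in\mathcal Q$ we have $\theta(\bar x)-\theta(x)\le\sum_ip_i\kappa(\xi^i)\bar D$. So $\theta^*$ is finite, and (2.11) implies (2.10). ∎

Parts (i) and (iii) contain [7, Theorem 2.2], since the gradient bounds assumed there imply the Lipschitz bounds on the convex set $X$. Under the hypotheses of Theorem 2.1(iii), one may take $\delta=p_*\Delta$.

## 3 An academic example

The following example shows that the constants are sharp for any given positive probabilities on at least two scenarios.

**Example 3.1** Let $N\ge2$, and number the scenarios so that $p_1=p_*$. Let $e=(1,\dots,1)^T\in\mathbb R^m$, $X=[-1,1]$ and $f(x,\xi)=x$. Set

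$$G(x,\xi^1)=xe,\qquad Y(\xi^1)=0,\qquad G(x,\xi^i)=Y(\xi^i)=e\quad(i\ge2).$$

For every $\nu\in S$ we have $h_1(x,\nu)=p_*(-x)_+$, and $h_j(x,\nu)=-p_*x$ for $j\ge2$. Thus $\mathcal Q=[0,1]$, and the only optimal solution is $x=0$.

The point $\bar x=1$ satisfies the hypotheses of Theorem 2.1(iii) with $\Delta=1$. By (2.5), $\psi_1(1,\nu)=-p_*$, so (2.7) holds with equality.

With $\delta=p_*$ and $\kappa(\xi^i)=\bar D=1$, both (2.10) and (2.11) read $\rho>1/p_*$. At $\rho=1/p_*$ the penalized objective is $x+(-x)_+=x_+$, which is also minimized by the infeasible points of $[-1,0)$. Hence neither threshold can be lowered in general, and the inequalities must be strict.

## 4 Conclusion

For finitely many scenarios of positive probability, the reformulated constraints of [7] differ from the usual shortfall constraints by the single term $\min_ip_i(u_i-v_j)_+$. This term does not affect feasibility or the penalty function. Under first order dominance with a strictly better worst outcome in every scalarization, it produces the Slater margin $p_*\Delta$ at all benchmark levels at once. For convex problems with finite optimal value, exact penalization then follows by interpolation with the Slater point.

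## References

[1] D. P. Bertsekas. A note on error bounds for convex and nonconvex programs. *Computational Optimization and Applications*, 12:41–51, 1999.

[2] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

[3] D. Dentcheva and A. Ruszczyński. Optimization with stochastic dominance constraints. *SIAM Journal on Optimization*, 14:548–566, 2003.

[4] D. Dentcheva and A. Ruszczyński. Optimization with multivariate stochastic dominance constraints. *Mathematical Programming*, 117:111–127, 2009.

[5] W. K. Klein Haneveld and M. H. van der Vlerk. Integrated chance constraints: reduced forms and an algorithm. *Computational Management Science*, 3:245–269, 2006.

[6] R. Lakshmanan, A. Pichler, and M. Kopa. Higher-order stochastic dominance constraints in optimization. arXiv:2501.14565, 2025.

[7] R. Meskarian, J. Fliege, and H. Xu. Stochastic programming with multivariate second order stochastic dominance constraints with applications in portfolio optimization. Version of January 6, 2014.

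[8] S. M. Robinson. An application of error bounds for convex programming in a linear space. *SIAM Journal on Control*, 13:271–273, 1975.

[9] G. Rudolf and A. Ruszczyński. Optimization problems with second order stochastic dominance constraints: duality, compact formulations, and cut generation methods. *SIAM Journal on Optimization*, 19:1326–1343, 2008.

[10] H. Sun, H. Xu, R. Meskarian, and Y. Wang. Exact penalization, level function method, and modified cutting-plane method for stochastic programs with second order stochastic dominance constraints. *SIAM Journal on Optimization*, 23:602–631, 2013.

[11] W. I. Zangwill. Non-linear programming via penalty functions. *Management Science*, 13:344–358, 1967.
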